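# THE LIMITS OF THE PRINCIPLE OF OPTIMALITY IN MULTIPLICATIVE LATTICES

Claude

*Autonomous unpublished manuscript*

## PREFACE

After proving their principle of optimality, Brown and Strauch caution that the parts of an optimal policy need not be optimal unless multiplication is strictly monotone. This paper determines how much optimality of the parts can be recovered by choosing the policy well.

## SUMMARY

Every n-stage process with finitely many policies and returns in a regular multiplicative lattice has a policy that is optimal on 2n − 1 of its n(n + 1)/2 stretches of consecutive stages. We show that this number is exact, by constructing routing problems in which no route is optimal on two crossing stretches. The returns may consist of two bottleneck criteria, or may lie in a finite, commutative, totally ordered lattice depending on n.

We also characterize the lattices over which every finite process has a policy optimal on all stretches. No algorithm recognizes these lattices, even among the finite, commutative, totally ordered ones.

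## CONTENTS

1. Introduction
2. Definitions
3. The Problem
4. The Scalar Case
5. Perfect Policies
6. The Decision Problem

References

## 1. INTRODUCTION

When returns are added, every part of an optimal policy is optimal, and Bellman's principle ([1], p. 83) rests on this fact. Brown and Strauch [2] extended dynamic programming to returns in a multiplicative lattice, where improving a part may leave the whole unchanged. Their Theorem 3, applied repeatedly, provides *some* optimal policy whose tails are all optimal. They note that strict monotonicity gives this property to *every* optimal policy. Morin [11] and Henig [8] studied such versions of the principle further. Sobrinho [12] obtained optimal paths with optimal initial segments for totally ordered weights, and Dubois and Fortemps [4] restored the full principle for one bottleneck criterion by breaking ties lexicographically.

One might therefore hope that ties can always be broken so that all parts of a policy are optimal, or at least so that its heads and tails are. We show that this fails as badly as it can. The argument of [2] extends routinely to families of stretches that are pairwise nested or disjoint (Theorem 1). In our examples no policy is optimal on any other family (Theorems 2 and 3).

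We then ask when the hope is justified. For finite processes, the strictness condition of [2] turns out to be necessary as well as sufficient, once it is imposed on a rule for breaking ties (Theorem 5). Whether such a rule exists cannot be decided from a finite multiplication table, even for scalar, commutative returns (Theorem 6). The closest earlier result known to us is Caron's theorem [3] that termination of length-preserving string rewriting is undecidable. There the rules may be chosen freely. Here any two unequal products give a rule, and both sides of every rule may be permuted at will.

## 2. DEFINITIONS

Following [2], a *regular multiplicative lattice* is a conditionally complete lattice S with an associative operation ∘ that distributes on both sides over least upper and greatest lower bounds of nonempty sets, whenever these bounds exist. It follows that

$$p\ge q\quad\text{implies}\quad p\circ s\ge q\circ s\ \text{ and }\ s\circ p\ge s\circ q. \tag{1}$$

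**Example A.** Order $E^d$ componentwise, and let ∘ act in each coordinate either as addition or as the minimum. Coordinates of the second sort are *bottleneck criteria*.

**Example B.** Let S be a finite totally ordered set with a commutative, associative operation that satisfies (1) and has the greatest element as its identity. Such a lattice is called a *finite t-norm*.

A *process* over S consists of finite decision sets $X_1,\dots,X_n$, maps $g_k:X_k\to S$, and a nonempty set $Y\subseteq X_1\times\dots\times X_n$ of *policies*. Thus all our processes are finite. A *stretch* is a set of stages $I=(i,j]=\{i+1,\dots,j\}$, where $0\le i<j\le n$. The return of a policy x on I is

$$r_I(x)=g_{i+1}(x_{i+1})\circ\dots\circ g_j(x_j).$$

Its *total return* is its return on (0, n].

**Definition.** A policy x is *optimal on I* if no policy y that agrees with x outside I has $r_I(y)>r_I(x)$. It is *perfect* if it is optimal on every stretch.

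A *network* is a process of the following form. There are finite layers of states, numbered 0 to n, and layers 0 and n each contain one state. The set $X_k$ consists of arcs from layer k − 1 to layer k, with parallel arcs allowed. The policies are all the *routes* from layer 0 to layer n. A route is optimal on (i, j] exactly when no path between its states in layers i and j has a greater return.

Two stretches *cross* if they are (a, c] and (b, d] with a < b < c < d. A family of stretches is *laminar* if no two members cross, that is, if any two are nested or disjoint. As is well known, a laminar family has at most 2n − 1 members. The single stages together with the tails (i, n] attain this number.

Our finite t-norms come from the next lemma. Disturbing an additive order to obtain a nonadditive one is an idea of Kraft, Pratt, and Seidenberg [9]; related ordered monoids appear in Evans et al. [5].

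Let a finite set of *letters* be given, each with a *weight* in $\mathbb Z^m$. For a finite multiset α of letters, let |α| be its size and w(α) its total weight.

**Lemma 1.** *Let N ≥ 1. Let θ assign 0 or 1 to each multiset in such a way that*

$$\theta(\alpha+\gamma)=\theta(\beta+\gamma)\quad\text{whenever } |\alpha|=|\beta|,\ \ w(\alpha)=w(\beta),\ \ \gamma\ne\emptyset. \tag{2}$$

*For |α| ≤ N put $[\alpha]=(-|\alpha|,\,w(\alpha),\,\theta(\alpha))$, and order these vectors lexicographically. For |α| > N let [α] be a new least element 0. Then the elements [α] form a finite t-norm under $[\alpha]\circ[\beta]=[\alpha+\beta]$.*

**Proof.** We show that [α] ≥ [β] implies [α + γ] ≥ [β + γ]. We may assume that γ is nonempty and |β + γ| ≤ N. Then |α| ≤ |β|, so none of the four elements is 0. If $(-|\alpha|,w(\alpha))$ exceeds $(-|\beta|,w(\beta))$, adding γ preserves the inequality. If the two are equal, (2) gives [α + γ] = [β + γ].

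Hence ∘ is well defined and satisfies (1). It is commutative and associative, and [∅] is both its identity and the greatest element. ∎

## 3. THE PROBLEM

We wish to know on which families of stretches a single policy can be made optimal. The reasoning of [2] gives the following.

**Theorem 1.** *Let a laminar family be given. In any process, every nondominated total return is attained by a policy that is optimal on each member of the family.*

**Proof.** Add (0, n] to the family if necessary, and list the members $I_1,I_2,\dots$ in order of nonincreasing length. Put $Y_0=Y$. Let $p_k$ be a maximal value of $r_{I_k}$ on $Y_{k-1}$, and let $Y_k$ be the subset of $Y_{k-1}$ on which it is attained. For $p_1$ we take the given return. Let x belong to the last of these sets.

Suppose y agrees with x outside $I_k$ and has a greater return on $I_k$. Each earlier $I_j$ contains $I_k$ or is disjoint from it, so $r_{I_j}(y)\ge p_j$ by (1). Thus $y\in Y_{j-1}$ implies $y\in Y_j$ for j < k. It follows that $y\in Y_{k-1}$, contrary to the choice of $p_k$. ∎

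To show that nothing more is true, we construct a network $N_n$ for each n ≥ 3. In it, every two crossing stretches play a game of matching pennies.

For each quadruple κ = (a, b, c, d) with 0 ≤ a < b < c < d ≤ n, introduce two bits $\xi_\kappa$ and $\eta_\kappa$. Say that $\xi_\kappa$ is *live* in the layers strictly between a and c, and that $\eta_\kappa$ is live in the layers strictly between b and d. A state in layer i is an assignment of values to the bits live there. States in consecutive layers are joined by an arc when they agree on every bit live in both.

Each bit is live in a nonempty interval of layers, so the routes correspond exactly to the assignments of values to all the bits. Changing $\xi_\kappa$ alters a route only on (a, c], and changing $\eta_\kappa$ alters it only on (b, d].

**Theorem 2.** *Let S be $E^2$ with two bottleneck criteria. The arcs of $N_n$ can be given returns in S so that no route is optimal on two crossing stretches.*

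**Proof.** Let K exceed the number of quadruples. For an arc at stage k, let e be the number of κ with b = k − 1 and $\xi_\kappa=\eta_\kappa$. Let f be the number of κ with c = k and $\xi_\kappa\ne\eta_\kappa$. In both cases $\xi_\kappa$ is live in layer k − 1 and $\eta_\kappa$ in layer k, so the arc determines e and f. Give it the return

$$(kK-e,\ -kK-f).$$

Along any route the first coordinate increases and the second decreases. The return on a stretch therefore consists of the first coordinate of its first arc and the second coordinate of its last arc.

Fix a route and a quadruple κ. If $\xi_\kappa\ne\eta_\kappa$, change $\xi_\kappa$. This raises the second coordinate at stage c, lowers the first coordinate at stage b + 1, and changes no other coordinate of any return. Since b + 1 is not the first stage of (a, c], the return on (a, c] increases.

If $\xi_\kappa=\eta_\kappa$, change $\eta_\kappa$. This raises the first coordinate at stage b + 1 and lowers the second at stage c. Since c is not the last stage of (b, d], the return on (b, d] increases. In either case the route fails to be optimal on one of the two stretches. ∎

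In $N_n$, then, some route is optimal on all members of a family if and only if the family is laminar. The greatest number of stretches on which a route is optimal is exactly 2n − 1.

The network is large, with up to $2^{O(n^4)}$ states. To defeat one prescribed nonlaminar family, however, a single quadruple suffices, and there are then at most four states in a layer.

## 4. THE SCALAR CASE

Incomparable returns are not the cause of this failure.

**Theorem 3.** *For each n ≥ 3 there is a finite t-norm in which the arcs of $N_n$ can be given returns so that no route is optimal on two crossing stretches.*

**Proof.** Call a path from layer i to layer j *faulty* if there is a quadruple κ such that either

$$(a,c)=(i,j)\ \text{ and }\ \xi_\kappa\ne\eta_\kappa,\qquad\text{or}\qquad (b,d)=(i,j)\ \text{ and }\ \xi_\kappa=\eta_\kappa .$$

In each of these comparisons, one bit is live at an end of the path and the other is live in exactly its interior layers. Two consequences follow.

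(i) Every path can be replaced by a nonfaulty path with the same ends, by resetting the interior bits.

(ii) If two paths have the same ends and a common interior state, both are faulty or neither is.

Take the arcs as letters. Give the arc from u to v the weight $e_v-e_u$, where the $e_u$ are unit vectors indexed by the states. Put θ(α) = 0 if α is the set of arcs of a faulty path, and θ(α) = 1 otherwise.

To verify (2), it is enough by symmetry to suppose that α + γ is a faulty path from u to v and to show that β + γ is faulty. The multiset β + γ has weight $e_v-e_u$, so it decomposes into a path from u to v and directed cycles. The network has no directed cycles, so β + γ is a path. Faulty paths have at least two arcs, and the two paths share the arcs of γ. They therefore share an interior state, and (ii) applies.

Now use Lemma 1 with N = n, giving each arc x the return [x]. Paths with the same ends have the same size and weight, so θ decides between them. By (i), a route is not optimal on a stretch where it is faulty. Finally, for every κ, each route is faulty on (a, c] or on (b, d]. ∎

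For n = 3 this is a scalar routing problem with six states and eight arcs, in which no route is optimal both on its first two stages and on its last two.

The lattice in Theorem 2 is fixed, while that in Theorem 3 grows with n. For finite t-norms some growth is unavoidable.

**Theorem 4.** *Every n-stage process over a t-norm with k elements has a policy that is optimal on at least $n^2/(2k)$ stretches.*

**Proof.** Let $I_1=(0,n]$, let $p_1$ be the greatest total return, and let $Z_1$ be the set of policies attaining it.

Given $I_j$, $p_j$, and $Z_j$, choose $x\in Z_j$ and a stretch $I_{j+1}\subseteq I_j$ with $r_{I_{j+1}}(x)>p_j$, making the stretch as long as possible over all such choices. Among the policies agreeing with x outside $I_{j+1}$, let $Z_{j+1}$ consist of those with the greatest return $p_{j+1}$ on $I_{j+1}$. By (1), $Z_{j+1}\subseteq Z_j$. If no choice is possible, put $I_{j+1}=\emptyset$ and stop. Since the $p_j$ increase strictly, there are at most k of them.

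Let x belong to the last $Z_j$. For any j, consider a stretch $J\subseteq I_j$ longer than $I_{j+1}$. Since the identity is the greatest element, $r_J(x)\ge p_j$. A policy improving x on J would belong to $Z_j$ and contradict the choice of $I_{j+1}$. Hence x is optimal on J.

With $d_j=|I_j|-|I_{j+1}|$, this gives $\sum d_j(d_j+1)/2$ distinct stretches. Since $\sum d_j=n$, their number is at least $n^2/(2k)$. ∎

## 5. PERFECT POLICIES

A *word* is a finite sequence of elements of S. An *improvement* replaces a segment of a word by a segment of the same length with a strictly greater product. A *cycle* is a nonempty sequence of improvements leading from a word back to itself.

**Theorem 5.** *For a regular multiplicative lattice S, the following are equivalent.*

*(a) Every network over S has a perfect route.*

*(b) There is no cycle.*

*(c) There is a strict partial order ≻ on words with two properties. First, u ≻ v whenever u and v have equal length and u has the greater product. Second, u ≻ v implies sut ≻ svt for all words s and t, possibly empty.*

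*(d) In every process over S, every nondominated total return is attained by a perfect policy.*

Condition (c) says that ties can be broken so as to obtain the strict monotonicity considered in [2]. The step from (b) to (c) is the usual passage to an ordinal potential (see [10]). The substance of the theorem is that (a) implies (b), because a network built from a cycle may contain many routes besides those intended. We glue the words together as in a semigroup diagram (see [6]).

**Proof.** Assume (b), and write u ≻ v when u can be reached from v by one or more improvements. This gives (c).

Assume (c). Among the policies with a given nondominated total return, choose one whose word of stage returns is maximal under ≻. A policy improving it on a stretch would have the same total return, by (1), and a greater word. This gives (d), which implies (a).

Now suppose there is a cycle of T improvements on words of length n. Repeat it in both directions, obtaining words $w^t$ for all integers t, where $w^t$ arises from $w^{t-1}$ by an improvement on the stretch $I_t$.

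For each t take a path with states v(0, t), …, v(n, t) and arcs e(1, t), …, e(n, t), whose returns are the entries of $w^t$. Identify e(k, t − 1) with e(k, t) unless $k\in I_t$. Identify v(k, t − 1) with v(k, t) unless both k and k + 1 belong to $I_t$. These identifications respect returns and incidence, and leave one state in each of layers 0 and n. Call the resulting graph $\tilde N$. Identifying t with t + T gives a finite network N.

Any route of N can be lifted, arc by arc, to a route of $\tilde N$. The times at which an arc of $\tilde N$ occurs form an interval. Say that the arc *expires at* τ if τ − 1 is the last of these times. At any stage touched by the cycle, every arc expires. We may therefore let τ be the earliest time at which an arc of the lifted route expires. That arc is e(k, τ − 1) for some $k\in I_\tau$.

Suppose that $k+1\in I_\tau$ also. Then the state v(k, τ − 1) occurs only at times before τ, and so does the next arc of the route. That arc does not expire before τ, so it is e(k + 1, τ − 1). The same reasoning applies to the left. By induction, the route contains e(k, τ − 1) for every $k\in I_\tau$.

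The arcs e(k, τ), for $k\in I_\tau$, form a path with the same ends and a greater return. Projecting to N, we see that the original route is not optimal on $I_\tau$. Thus (a) fails. ∎

**Corollary 1.** *A lattice of Example A satisfies these conditions if and only if it has at most one bottleneck criterion.*

**Proof.** With two or more, use Theorem 2 and set the other coordinates to zero.

Suppose there is at most one, and that there is a cycle. The total of each additive coordinate never decreases along the cycle, so it is constant. Every improvement must then raise the minimum of the bottleneck coordinate on its segment. The values of that coordinate over the whole word, sorted in increasing order, thus increase lexicographically at every step. This is impossible in a cycle. ∎

## 6. THE DECISION PROBLEM

No effective criterion like Corollary 1 exists for the lattices of Example B.

**Theorem 6.** *No algorithm decides, from the multiplication table of a finite t-norm S, whether every network over S has a perfect route.*

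Recall that *Wang tiles* are unit squares with labeled sides, placed without rotation so that abutting labels agree. A tiling of the plane is *periodic* if it has two linearly independent periods. Gurevich and Koryakov [7] proved that no algorithm decides whether a finite set of Wang tiles admits a periodic tiling. Given such a set, we shall construct a finite t-norm that has a cycle if and only if there is a periodic tiling.

The *colors* are the symbols ⊢, ⊣, $\lambda_s$, $\rho_s$ and the quadruples (j, s, τ, σ), where $j\in\mathbb Z_5$, $s\in\mathbb Z_2$, and τ and σ are tiles. We call s the *parity* of the color. A quadruple is *terminal* if j = 0 and τ = σ. The letters are ordered pairs of colors of the following kinds.

| Kind | Letters |
|---|---|
| $L_1$ | $(\vdash,\lambda_s)$ |
| $L_2$ | $(\lambda_s,z)$, with z terminal and of either parity |
| $M_j$, $j\in\mathbb Z_5$ | $\big((j,s,\tau,\sigma),\,(j+1,s',\tau',\sigma')\big)$, subject to the condition below |
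| $R_2$ | $(z,\rho_s)$, with z terminal and of either parity |
| $R_1$ | $(\rho_s,\dashv)$ |

The condition for $M_j$ is this. If s = s′, then σ = σ′ and τ fits immediately to the left of τ′. If s ≠ s′, then τ fits immediately above τ′.

Letters of kinds $L_1$ and $R_1$ are *outer*, and the others are *inner*. An inner letter is *even* if its colors have the same parity, and *odd* otherwise. Join the kinds by the arrows

$$L_1\to L_2\to M_0\to M_1\to M_2\to M_3\to M_4\to R_2\to R_1,\qquad M_4\to M_0. \tag{3}$$

A pair of letters {(u, z), (z, v)} is *marked* if an arrow leads from the kind of the first to the kind of the second, the first is even or outer, and the second is odd or outer. In a marked pair, u ≠ v.

Give (u, v) the weight $e_v-e_u$, using unit vectors indexed by the colors. Put θ = 1 on marked pairs and θ = 0 on all other multisets. Distinct letters have distinct weights, so (2) holds. Let S be the t-norm given by Lemma 1 with N = 2. We identify each letter with its image in S.

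**Lemma 2.** *If there is a periodic tiling, then S has a cycle.*

**Proof.** Choose a positive multiple m of 10 such that (m, 0) and (0, m) are periods. Let τ(i, t) be the tile at the point (i + t, t), and put

$$z(i,t)=\big(i\bmod 5,\ t\bmod 2,\ \tau(i,t),\ \tau(0,t)\big).$$

Both z(0, t) and z(m, t) are terminal. Reading subscripts mod 2, the consecutive pairs in the sequence

$$\vdash,\ \lambda_t,\ z(0,t),\ \dots,\ z(m,t),\ \rho_t,\ \dashv$$

form a word of letters, in which all the inner letters are even.

Replace t by t + 1 in one color at a time, from left to right. Every intermediate pair is a letter, since τ(i, t + 1) lies immediately above τ(i + 1, t). Each replacement turns an unmarked pair into a marked pair of the same weight, and so is an improvement. After m such sweeps the original word recurs. ∎

For the converse we must allow arbitrary elements of S in a word, and arbitrary rearrangement of the segment being improved.

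**Lemma 3.** *If S has a cycle, it has one in which each step replaces two adjacent letters (u, z), (z, v), standing in either order, by a marked pair (u, z′), (z′, v), standing in either order. The two kinds are unchanged. The letter beginning with u, if inner, changes from odd to even. The letter ending with v, if inner, changes from even to odd.*

**Proof.** Each nonzero element of S has a size (0, 1, or 2) and a weight. Give the element 0 size 3 and weight zero. No improvement decreases the vector (−total size, total weight) of a word in the lexicographic order, so this vector is constant along a cycle. Each step therefore replaces a segment of size 2 whose product has θ = 0 by one of the same size and weight whose product has θ = 1.

No step removes an entry of size 2 with θ = 1. Since we are in a cycle, no step creates one. No step creates an entry of size 2 with θ = 0, and so no step removes one. Both segments at each step thus consist of two letters and some identities. Delete all the identities from every word.

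The new letters at a step form a marked pair {(u, z′), (z′, v)}. The old letters also have total weight $e_v-e_u$, so they are (u, z) and (z, v) for some z. Inspection of the table shows that u and v determine the two kinds. Since the old pair is unmarked, z and z′ have opposite parities, which gives the last two assertions. ∎

Fix a cycle as in Lemma 3. We regard each letter as a *piece* that keeps its identity: at a step, the piece (u, z) becomes (u, z′), and the piece (z, v) becomes (z′, v). We say that the two *react*. The first is a *lower partner* of the second, and the second an *upper partner* of the first. Two pieces can exchange places only by reacting with each other.

Repeat the cycle until every piece returns to its own position, and extend it periodically in both directions of time. By Lemma 3, an inner piece that reacts at all does so alternately with lower and upper partners.

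**Lemma 4.** *Two inner pieces never exchange places.*

**Proof.** Let P and Q be inner, with P a lower partner of Q. Let P′ be any lower partner of P, and Q′ any upper partner of Q. Both exist, by alternation.

The kinds of P′, P, Q, Q′ follow three successive arrows in (3). Even when directions are ignored, the only cycle in (3) has length five. So the four kinds are distinct, and none of the pairs {P′, Q}, {P′, Q′}, {P, Q′} ever reacts. Each of these pairs keeps its left-to-right order.

Since Q and Q′ are sometimes adjacent, P′ is left of Q if and only if it is left of Q′. Since P′ and P are sometimes adjacent, this holds if and only if P is left of Q′. The equivalence is valid for every choice of P′ and Q′. After reversing all words if necessary, we may therefore assume that every lower partner of P stays left of Q, and every upper partner of Q stays right of P.

If P and Q exchange places, periodicity forces them to do so in both directions. Some reaction then leaves Q immediately to the left of P. By alternation, the next reaction involving either piece is one of P with a lower partner on its right, or one of Q with an upper partner on its left. Both are impossible. ∎

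**Lemma 5.** *If S has a cycle, there is a periodic tiling.*

**Proof.** Call a piece *central* if it has a kind $M_j$ and takes part in a reaction. Starting from any reaction and using alternation along (3), we find a central piece.

All partners of a central piece are inner. By Lemma 4, they can only be the nearest inner pieces on its two sides. It therefore has exactly one lower and one upper partner, and these lie on opposite sides of it. Following partners in both directions through the finite word, we obtain pieces

$$P_0,\ P_1,\ \dots,\ P_m,\ P_{m+1}\qquad(m\ge1),$$

where $P_0$ has kind $L_2$, $P_{m+1}$ has kind $R_2$, and each other $P_i$ is central and reacts alternately with its lower partner $P_{i-1}$ and its upper partner $P_{i+1}$.

Label the successive reactions of $P_0$ with $P_1$ by (0, t), for $t\in\mathbb Z$. For 1 ≤ i ≤ m, let (i, t) be the first reaction of $P_i$ with $P_{i+1}$ after (i − 1, t). The reactions of $P_i$ then occur in the order

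$$\dots,\ (i-1,t),\ (i,t),\ (i-1,t+1),\ (i,t+1),\ \dots$$

Let z(i, t) be the new color created by reaction (i, t), and let τ(i, t) and σ(i, t) be its two tiles.

After reaction (i, t), the piece $P_i$ is the even letter (z(i − 1, t), z(i, t)). Hence τ(i − 1, t) fits to the left of τ(i, t), and σ(i − 1, t) = σ(i, t). After reaction (i − 1, t + 1), it is the odd letter (z(i − 1, t + 1), z(i, t)). Hence τ(i − 1, t + 1) fits above τ(i, t).

The colors z(0, t) and z(m, t) are terminal, so

$$\tau(0,t)=\sigma(0,t)=\sigma(m,t)=\tau(m,t).$$

We may therefore extend τ to all integers i with period m. Placing τ(i, t) at the point (i + t, t) gives a tiling of the plane. It has the periods (m, 0) and (T, T), where T ≥ 1 is the number of reactions of $P_0$ with $P_1$ in one period of the cycle. ∎

**Proof of Theorem 6.** The table of S is computable from the tiles. By Lemmas 2 and 5 and Theorem 5, some network over S lacks a perfect route if and only if the tiles admit a periodic tiling. The latter question is undecidable by [7]. ∎

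**Corollary 2.** *There is no computable function f with the following property: whenever some network over a k-element t-norm has no perfect route, one with at most f(k) stages has none.*

**Proof.** In an n-stage network without a perfect route, repeated improvement yields a cycle on words of length n. Given f, we could decide the question of Theorem 6 by searching the finitely many words of length at most f(k) for a cycle. ∎
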